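\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Om}{\Omega}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\smax}{s_{\max}}
\newcommand{\smin}{s_{\min}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Sp}{span}

\title{Conditioning and deflation of randomized Krylov-Schur decompositions}
\author{Claude}
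\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines how ill-conditioned the small eigenvalue problem of the randomized Krylov-Schur method can be. Orthogonal projection can turn an orthogonal matrix into a Jordan block, and a sketch of arbitrarily small distortion can do the same to a symmetric matrix. We prove that a Gaussian sketch behaves much better. For a diagonalizable matrix $A$, a Krylov subspace of dimension $m$ and an independent sketch with $2m$ rows, all the sketched Ritz values, converged or not, have condition number $O(m^{3/2})$ times the eigenvector condition number of $A$, with probability close to one. No spectral gap is assumed, and the exponent $3/2$ is attained by symmetric matrices. We deduce that, for every $q$, the $q$th smallest Ritz residual is within a polynomial factor of the smallest backward error with which any $q$-dimensional subspace could be deflated. The bounds extend to arbitrary trial subspaces, and a random translation provides them at every restart for any embedding.
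\end{abstract}

\section{Introduction}
This work concerns the computation of a few eigenpairs of a large matrix $A\in\R^{n\times n}$ from a Krylov decomposition
\begin{equation}\label{eq:KD}
AU=UB+ub^T,\qquad U\in\R^{n\times m},\quad m\ll n .
\end{equation}
The Krylov-Schur method of Stewart \cite{Ste02} reduces the Rayleigh quotient $B$ to Schur form, reorders this form and truncates it. It declares convergence from the residuals of the Ritz pairs, and it locks Schur vectors whose entries in $b$ are small. These steps are easy to justify when $B$ has a well-conditioned basis of eigenvectors. Unfortunately, $B$ need not inherit this property from $A$. Convergence theory therefore relies on a hypothesis about $B$, the uniform separation condition of Jia and Stewart \cite{JS01}.

Randomized variants ask only that the sketch $\Om U$ be orthonormal, where $\Om\in\R^{d\times n}$ and $d$ is a small multiple of $m$; see \cite{BG22,NT24}. De Damas and Grigori \cite{DG25} derived in this way the randomized Krylov-Schur method (rKS), which rests on Schur reordering and on a deflation technique for sketch-orthonormal Schur vectors. Sketching changes $B$, and this change can be viewed as an error. Grigori, Kressner, Shao and Simunec \cite{GKSS26} show how to remove it, and Zhou and Tisseur \cite{ZT26} obtain the distribution of its first-order effect on a simple Ritz value. A separation condition appears again in the analysis of randomized Jacobi-Davidson \cite{GPS26}.

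The closest result to ours is due to Shao \cite{Sha26}. He considers one simple eigenpair of $A$ and a complex Gaussian sketch with $d=m$. If the trial subspace contains the eigenvector, he shows that the condition numbers of this eigenpair are nearly preserved in the sketched pencil, and he deduces convergence once the subspace is close enough to the eigenvector. His eigenvector bound depends on the separation of the eigenvalue from the rest of the spectrum. The result does not cover unconverged Ritz values or unresolved clusters, which rKS must reorder at every restart. It is also known that a full-rank Gaussian perturbation of size $\gamma$ regularizes the eigenvectors of any matrix \cite{BKMS21,BGKS20,JSS20}, with bounds that blow up as $\gamma\to0$. These do not apply here: the perturbation caused by the sketch has rank one, and its action on a Ritz vector vanishes as this vector converges.

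In this article, we ask whether the \emph{whole} sketched Rayleigh quotient inherits the conditioning of $A$, and we show that it does. Let $\kappa_V(A)$ be the eigenvector condition number of $A$, and let $\kappa_1,\dots,\kappa_m$ be the condition numbers of the eigenvalues of $B$. For a real Gaussian sketch with $d=2m$ and $m\ge8$, Theorem~\ref{th:main} gives
\begin{equation}\label{eq:intro}
\Prob\Big\{\max_i\kappa_i>t\Big\}\le C\,\kappa_V(A)\,\frac{m^{3/2}}{t}+2e^{-m/64},
\end{equation}
where $C$ is an absolute constant. The bound does not depend on $n$, on the gaps in the spectrum, or on the starting vector. Theorem~\ref{th:sharp} shows that the term $m^{3/2}/t$ is sharp, already for symmetric matrices. We then prove in Theorem~\ref{th:deflation} that the Ritz residuals reveal the nearly invariant subspaces of every dimension, much as singular values reveal numerical rank. The deterministic Krylov-Schur method has neither property.

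The remainder has the following plan. Section~\ref{sec:prelim} sets the notation. Section~\ref{sec:cond} proves the conditioning bounds and their sharpness. Section~\ref{sec:defl} applies them to reordering and deflation. Section~\ref{sec:restart} treats restarts, where the subspace is no longer independent of a reused sketch.

\subsection{Preliminaries}\label{sec:prelim}
We work in exact arithmetic, with the Euclidean and spectral norms. A real subspace is identified with its complexification when complex vectors occur. For a diagonalizable matrix, $\kappa_V$ is the minimum of $\norm{V}\norm{V^{-1}}$ over its eigenvector matrices $V$.

Let $\K\subset\R^n$ be a subspace of dimension $m$, and let $\K^+=\K+A\K$ have dimension $m+r$. \emph{We assume throughout that $\K$ contains no eigenvector of $A$, real or complex.} Thus $1\le r\le m$, and the smallest residual available at a point $z\in\C$,
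\[
\sigma(z)=\min_{x\in\K,\ \norm{x}=1}\norm{Ax-zx},
\]
is positive. A Krylov subspace $\K_m(A,v)=\Sp\{v,\dots,A^{m-1}v\}$ with $\dim\K_{m+1}(A,v)=m+1$ satisfies the assumption and has $r=1$.

Let $\smin$ and $\smax$ be the extreme singular values of the restriction of $\Om$ to $\K^+$. We say that $\Om$ has \emph{distortion at most $\chi$} if $0<\smax\le\chi\smin$. A real basis $U$ of $\K$ is \emph{sketch-orthonormal} if $S=\Om U$ has orthonormal columns. In that case
\begin{equation}\label{eq:U}
\norm{y}/\smax\le\norm{Uy}\le\norm{y}/\smin\qquad\text{for all }y\in\C^m .
\end{equation}
The \emph{sketched Rayleigh quotient} is $B=S^T\Om AU$. It is the matrix $B$ of \eqref{eq:KD} when $(U\ u)$ is sketch-orthonormal, and it is determined by $\K$ and $\Om$ up to an orthogonal similarity.

\begin{definition}[Loss factors]
Suppose that $B$ has simple eigenvalues $\theta_1,\dots,\theta_m$, with unit eigenvectors $y_i$ and spectral projectors $P_i$. We set
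\[
\kappa_i=\norm{P_i},\qquad
\rho_i=\frac{\norm{AUy_i-\theta_iUy_i}}{\norm{Uy_i}},\qquad
L_i=\kappa_i\,\frac{\rho_i}{\sigma(\theta_i)},\qquad L=\sum_{i=1}^mL_i .
\]
\end{definition}
The loss factor $L_i$ is a product of two numbers that are at least one. The first is the condition number of the Ritz value. The second compares the residual of the Ritz vector with the best residual at $\theta_i$. Scaling the $i$th eigenvector to have norm $\sqrt{\kappa_i}$ and using Frobenius norms gives the middle inequality, due to Smith \cite{Smi67}, in
\begin{equation}\label{eq:smith}
\max_i\kappa_i\le\kappa_V(B)\le\sum_i\kappa_i\le L .
\end{equation}

\begin{definition}[Gaussian sketch]
A Gaussian sketch is a matrix $\Om\in\R^{d\times n}$, with $d\ge m+r$, whose entries are independent $\mathcal N(0,1/d)$ variables, independent of $\K$. For a fixed $\chi\ge1$, we denote by $\Ev$ the event that $\smax\le2$ and $\Om$ has distortion at most $\chi$.
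\end{definition}
By \cite[Theorem II.13]{DS01}, both $\smin$ and $\smax$ are within $\sqrt{(m+r)/d}+t$ of $1$ with probability at least $1-2e^{-dt^2/2}$. Taking $t=1/8$ gives
\begin{equation}\label{eq:event}
\Prob(\Ev)\ge1-2e^{-d/128}\qquad\text{if }\chi=15\text{ and }d\ge\tfrac{16}{9}(m+r).
\end{equation}
This covers the choice $d=2m$ of \cite{DG25} when $r=1$ and $m\ge8$.

\section{Conditioning of the sketched Rayleigh quotient}\label{sec:cond}
This section first shows that no bound follows from small distortion alone. We then prove an estimate that holds for every matrix, specialize it to diagonalizable matrices, and show that the result is sharp.

\subsection{Small distortion is not sufficient}
Take $\Om=I$, which is the deterministic method, and let $A$ be the cyclic shift of order $n>m$. This matrix is orthogonal, and its Rayleigh quotient on $\K_m(A,e_1)$ is a Jordan block of order $m$. Symmetric matrices give the following further failures.

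\begin{example}\label{ex:three}
For $h>0$ and a small $\gamma\in\R$, let
\[
A=\begin{pmatrix}0&h&0\\h&0&1\\0&1&0\end{pmatrix},\qquad
\Om=I+\gamma e_1e_3^T,\qquad U=(e_1\ e_2),\qquad\text{so that}\quad
B=\begin{pmatrix}0&h+\gamma\\h&0\end{pmatrix}.
\]
The singular values of $\Om$ are within $|\gamma|$ of $1$, and the eigenvalues of $A$ are $0$ and $\pm\sqrt{1+h^2}$.
\begin{enumerate}
\item If $\gamma=-h$, then $B$ is defective.
\item If $\gamma=0$, then both Ritz residuals equal $1/\sqrt2$, although the vector $e_1\in\K$ has residual $h$. A deflation is missed.
\item If $\gamma>0$ is fixed and $h\to0$, then both Ritz values tend to $0$, and so do their residuals $\sqrt{(1+\gamma^2)h/(2h+\gamma)}$. A simple eigenvalue is reported twice.
\end{enumerate}
\end{example}

\subsection{An estimate that holds for every matrix}
The central result is the following. Its right-hand side depends on $A$ only through $r$.

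\begin{theorem}\label{th:any}
Let $\Om$ be a Gaussian sketch, and let $Z\subset\C$ be a finite nonempty set that does not depend on $\Om$. Then $B$ has simple eigenvalues almost surely, and for all $t>0$,
\[
\E\Big[\one_\Ev\,\#\{i:\ \kappa_i\rho_i>t\dist(\theta_i,Z)\}\Big]\le\frac{384\,\chi\sqrt{rd}\,(4m+|Z|)}{t}.
\]
\end{theorem}

The proof is given after two lemmas. The product $\kappa_i\rho_i$ is controlled by the speed of $\theta_i$ when the sketch is moved along a random circle. On this circle, $\theta_i$ is an algebraic function of low degree, so it can only rarely move fast compared with its distance to $Z$. To make this precise we use a form of Koebe's theorem \cite[Theorem 5.1]{Hay94}: if $f$ is holomorphic and nonzero in the disc $|\zeta-\zeta_0|<\omega$, and takes each value at most $k$ times there, then
\begin{equation}\label{eq:koebe}
\omega\,|f'(\zeta_0)|\le4k\,|f(\zeta_0)| .
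\end{equation}
Applying such inequalities to the roots of a polynomial goes back to Smale \cite{Sma81}. The Gaussian rotation used below is that of Maurey and Pisier \cite{Pis86}.

\begin{lemma}\label{lem:curve}
Let $p(\zeta,z)$ be a monic polynomial of degree $m$ in $z$ whose coefficients are linear combinations of $\zeta^{-1}$, $1$ and $\zeta$. Let $Z\subset\C$ be finite and nonempty. Call a root of $p(\zeta,\cdot)$ regular if it is simple and not in $Z$, and singular otherwise. Assume that all the roots of $p(1,\cdot)$ are regular. Let $N_\tau(\zeta)$ be the number of regular roots $\theta$ such that $|d\theta/d\zeta|>\tau\dist(\theta,Z)$. Then, for all $\tau>0$,
\[
\frac1{2\pi}\int_0^{2\pi}N_\tau(e^{\mathrm i\varphi})\,d\varphi\le\frac{8(4m+|Z|)}{\tau}.
\]
\end{lemma}
\begin{proof}
Since $N_\tau\le m$, we may assume that $\tau>8$.

\emph{There are few singular roots.} For $\zeta\neq0$, let $\nu(\zeta)$ be the number of singular roots of $p(\zeta,\cdot)$, counted with multiplicity. The Sylvester matrix of $p$ and $\partial_zp$ has order $2m-1$, and its determinant is nonzero at $\zeta=1$. This determinant therefore has at most $4m-2$ zeros in $\C\setminus\{0\}$, counted with multiplicity. Its order of vanishing at $\zeta$ is at least the corank of the matrix. The corank is $\deg\gcd(p,\partial_zp)=\sum(e-1)$, where $e$ runs over the multiplicities of the distinct roots. As $e\le2(e-1)$ for $e\ge2$, multiple roots contribute at most $8m-4$ to $\sum_\zeta\nu(\zeta)$. Moreover, for each $z\in Z$, the polynomial $\zeta p(\zeta,z)$ in $\zeta$ is nonzero and has degree at most two. Hence
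\begin{equation}\label{eq:nu}
\sum_{\zeta\ne0}\nu(\zeta)\le8m+2|Z| .
\end{equation}

\emph{A fast root cannot be continued far.} Fix $\zeta_0$ with $|\zeta_0|=1$ and a root $\theta$ counted by $N_\tau(\zeta_0)$. Let $\omega\in(0,1]$ be the largest radius such that $\theta$ extends to a holomorphic function on the open disc $D=\{|\zeta-\zeta_0|<\omega\}$, all of whose values are regular roots. This function is not constant, because its derivative at $\zeta_0$ is nonzero. If it took a value $w$ at three points, then $p(\cdot,w)$ would vanish identically. The local uniqueness of a simple root would then force $\theta\equiv w$, a contradiction. So \eqref{eq:koebe} applies with $k=2$ to $f=\theta-z_0$, where $z_0\in Z$ is closest to $\theta(\zeta_0)$. It gives $\omega<8/\tau<1$.

\emph{Each fast root runs into a singular root.} The function $\theta$ has a limit at every point $\zeta_*\in\partial D$. Indeed, $\zeta_*\ne0$, and by continuity of the roots, $\theta$ maps the connected set $D\cap\{|\zeta-\zeta_*|<\varepsilon\}$ into an arbitrarily small neighbourhood of a single root of $p(\zeta_*,\cdot)$ when $\varepsilon$ is small. If all these limits were regular, the implicit function theorem and the compactness of $\partial D$ would extend $\theta$ to a larger disc. We can thus assign to $\theta$ a point $\zeta_*\in\partial D$ at which its limit is singular.

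Roots assigned to the same point $\zeta_*$ have the same disc $D$. Their continuations never meet in $D$, since they are simple roots. A root of $p(\zeta_*,\cdot)$ of multiplicity $e$ is therefore the limit of at most $e$ of them, and at most $\nu(\zeta_*)$ roots are assigned to $\zeta_*$. This shows that
\[
N_\tau(\zeta_0)\le\sum_{\zeta_*\ne0}\nu(\zeta_*)\,\one\{|\zeta_0-\zeta_*|<8/\tau\}.
\]
A disc of radius $8/\tau<1$ meets the unit circle in an arc of length at most $2\arcsin(8/\tau)\le8\pi/\tau$. Averaging over $\zeta_0$ and using \eqref{eq:nu} completes the proof.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $H\in\R^{m\times m}$ and $R\in\R^{r\times m}$ be such that $Ry\ne0$ for every eigenvector $y\in\C^m$ of $H$. Let $G\in\R^{m\times r}$ have independent $\mathcal N(0,1)$ entries, and let $Z\subset\C$ be finite and nonempty. Then the eigenvalues $\theta_i$ of $H+GR$ are almost surely simple, and their spectral projectors satisfy, for all $t>0$,
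\[
\E\,\#\{i:\ \norm{RP_i}>t\dist(\theta_i,Z)\}\le\frac{192\sqrt r\,(4m+|Z|)}{t}.
\]
\end{lemma}
\begin{proof}
The hypothesis says that the pair $(H,R)$ is observable \cite{Hau69}. By the pole assignment theorem \cite{Won67}, every real monic polynomial of degree $m$ is then the characteristic polynomial of $H+GR$ for some real $G$. The discriminant of this characteristic polynomial and its values at the points of $Z$ are thus nonzero polynomials in the entries of $G$. It follows that, almost surely, the eigenvalues are simple and not in $Z$.

Let $a$ be uniform on the unit sphere of $\R^r$ and let $\tilde g\sim\mathcal N(0,I_m)$, with $a$, $\tilde g$ and $G$ independent. Set $g=Ga$ and
\[
G_\varphi=G(I-aa^T)+(g\cos\varphi+\tilde g\sin\varphi)\,a^T,\qquad
\tilde g_\varphi=-g\sin\varphi+\tilde g\cos\varphi .
\]
Given $a$, the variables $G(I-aa^T)$, $g$ and $\tilde g$ are independent, and the last two are standard Gaussian vectors. So $(a,G_\varphi,\tilde g_\varphi)$ has the same law as $(a,G,\tilde g)$ for every $\varphi$.

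The part of $G_\varphi R$ that depends on $\varphi$ has rank at most one. Hence $\det(zI-H-G_\varphi R)$ is affine in $(\cos\varphi,\sin\varphi)$. With $\zeta=e^{\mathrm i\varphi}$, it is almost surely a polynomial $p(\zeta,z)$ as in Lemma~\ref{lem:curve}. The derivative of a simple eigenvalue of $H+G_\varphi R$ with spectral projector $P$ is
\[
\frac{d\theta}{d\varphi}=\operatorname{tr}(P\tilde g_\varphi a^TR)=a^TRP\tilde g_\varphi ,
\]
and $|d\theta/d\varphi|=|d\theta/d\zeta|$. We take expectations in Lemma~\ref{lem:curve}. The expected integrand does not depend on $\varphi$, so
\begin{equation}\label{eq:dir}
\E\,\#\{i:\ |a^TRP_i\tilde g|>\tau\dist(\theta_i,Z)\}\le\frac{8(4m+|Z|)}{\tau}.
\end{equation}

It remains to remove $a$ and $\tilde g$. Fix $G$ and write $RP_i=vw^T$, where $v$ and $w$ are complex vectors and $\norm v\norm w=\norm{RP_i}$. The first coordinates of $\tilde g$ and $a$ satisfy
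\[
\Prob\{|\tilde g_1|<\tfrac12\}\le\tfrac25,\qquad\Prob\{\sqrt r\,|a_1|<\tfrac12\}\le\tfrac25 .
\]
Indeed, $\tilde g_1$ has density at most $1/\sqrt{2\pi}$, and so has $\sqrt r\,a_1$ when $r\ge3$. For $r=1$ and $r=2$, the second probability is $0$ and $\frac2\pi\arcsin(8^{-1/2})<\frac14$, respectively. The real or the imaginary part of a complex vector carries at least half of its squared norm. By rotation invariance and independence, we obtain
\[
|a^Tv|\,|w^T\tilde g|\ge\frac{\norm v}{\sqrt{8r}}\,\frac{\norm w}{\sqrt8}=\frac{\norm{RP_i}}{8\sqrt r}
\]
with probability at least $(3/5)^2>1/3$. The expectation in the lemma is therefore at most three times the left-hand side of \eqref{eq:dir} with $\tau=t/(8\sqrt r)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:any}]
Let $(Q\ Q_\perp)$ be an orthonormal basis of $\K^+$ with $\Sp Q=\K$, and write $AQ=QH_0+Q_\perp R_0$. We condition on $\Om Q$, which is independent of $\Om Q_\perp$. Let $\Om Q=SW$ be its thin QR factorization, so that $U=QW^{-1}$ is sketch-orthonormal. With
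\[
H=WH_0W^{-1},\qquad R=d^{-1/2}R_0W^{-1},\qquad G=\sqrt d\,S^T\Om Q_\perp,
\]
we have
\[
AU=UH+\sqrt d\,Q_\perp R\qquad\text{and}\qquad B=H+GR .
\]
Under the conditioning, $H$ and $R$ are fixed and $G$ has independent $\mathcal N(0,1)$ entries. If an eigenvector $y$ of $H$ satisfied $Ry=0$, then $Uy\in\K$ would be an eigenvector of $A$. Lemma~\ref{lem:gauss} thus applies to $B$.

Let $\Pi=I-US^T\Om$. Since $\Om\Pi=(I-SS^T)\Om$ and $\Pi\K^+\subset\K^+$, the restriction of $\Pi$ to $\K^+$ has norm at most $\smax/\smin$. Also $\Pi U=0$, so
\[
AUy_i-\theta_iUy_i=\Pi AUy_i=\sqrt d\,\Pi Q_\perp Ry_i .
\]
On $\Ev$ we have $\norm{Uy_i}\ge1/2$ by \eqref{eq:U}. As $\norm{RP_i}=\kappa_i\norm{Ry_i}$, it follows that
\begin{equation}\label{eq:link}
\kappa_i\rho_i\le2\chi\sqrt d\,\norm{RP_i}\qquad\text{on }\Ev .
\end{equation}
We conclude by Lemma~\ref{lem:gauss} with $t/(2\chi\sqrt d)$ in place of $t$, and by averaging over $\Om Q$.
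\end{proof}

\subsection{The diagonalizable case}
To bound the loss factors, we need a set $Z$ whose distance function is dominated by $\sigma$. The spectrum of $A$ has this property, but using it would introduce a factor $n$. The next lemma shows that $2m$ eigenvalues are enough. Its proof is a greedy selection in the manner of Cartan's lemma.

\begin{lemma}\label{lem:cover}
If $A$ is diagonalizable, there is a nonempty set $Z$ of at most $2m$ eigenvalues of $A$, depending only on $A$ and $\K$, such that
\[
\dist(z,Z)\le3\sqrt2\,\kappa_V(A)\,\sigma(z)\qquad\text{for all }z\in\C .
\]
\end{lemma}
\begin{proof}
Write $A=V\Lambda V^{-1}$ with $\Lambda=\operatorname{diag}(\lambda_j)$ and $\norm V\norm{V^{-1}}=\kappa_V(A)=\kappa$. Let $\mu_j$ be the squared norm of the $j$th row of an orthonormal basis of $V^{-1}\K$. Then $\sum_j\mu_j=m$, and every unit vector $w\in V^{-1}\K$ satisfies $|w_j|^2\le\mu_j$.

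Call $J\subset\{1,\dots,n\}$ heavy if $\sum_{j\in J}\mu_j\ge1/2$, and let its diameter be that of $\{\lambda_j:j\in J\}$. Choose heavy sets $J_1,J_2,\dots$ for as long as possible, each of minimal diameter among the heavy sets disjoint from the previous ones. There are at most $2m$ of them. Form $Z$ by taking one eigenvalue from each.

Fix $z$, let $x\in\K$ attain $\sigma(z)$, and set $w=V^{-1}x/\norm{V^{-1}x}$. Then $\norm{(\Lambda-zI)w}\le\kappa\sigma(z)$. With $\omega=\sqrt2\kappa\sigma(z)$, Chebyshev's inequality shows that $J=\{j:|\lambda_j-z|\le\omega\}$ satisfies $\sum_{j\in J}|w_j|^2\ge1/2$. So $J$ is heavy, and it meets one of the chosen sets. The first set $J_k$ that it meets was chosen while $J$ was available, and therefore has diameter at most $2\omega$. The point of $Z$ taken from $J_k$ is within $3\omega$ of $z$.
\end{proof}

\begin{theorem}[Conditioning of the sketched Rayleigh quotient]\label{th:main}
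Let $A$ be diagonalizable and let $\Om$ be a Gaussian sketch. Set
\[
\Gamma=C_0\,\chi\,\kappa_V(A)\,m\sqrt{rd},
\]
where $C_0\le10^4$ is an absolute constant. Then, for all $t>0$,
\begin{equation}\label{eq:count}
\E\big[\one_\Ev\,\#\{i:L_i>t\}\big]\le\Gamma/t .
\end{equation}
Moreover, for $0<\alpha<1$, with probability at least $\Prob(\Ev)-\alpha$ the event $\Ev$ holds and
\begin{equation}\label{eq:L}
\kappa_V(B)\le L\le\frac{2\Gamma}{\alpha}\log\frac{em}{\alpha}.
\end{equation}
\end{theorem}
\begin{proof}
Take $Z$ from Lemma~\ref{lem:cover}. If $L_i>t$, then $\kappa_i\rho_i>t\dist(\theta_i,Z)/(3\sqrt2\kappa_V(A))$. Theorem~\ref{th:any} gives \eqref{eq:count} with $C_0=384\cdot6\cdot3\sqrt2<10^4$.

Let $T=\beta\Gamma$ with $\beta\ge1$. If $L>T$, then $\sum_i\min(L_i,T)\ge T$. Markov's inequality and \eqref{eq:count} yield
\[
\Prob(\Ev\cap\{L>T\})\le\frac1T\int_0^T\min\Big(m,\frac\Gamma t\Big)\,dt=\frac{\log(em\beta)}{\beta}.
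\]
Choose $\beta=2\ell/\alpha$ with $\ell=\log(em/\alpha)$. Then $\log(em\beta)=\ell+\log(2\ell)\le2\ell$, so the probability is at most $\alpha$. The first inequality in \eqref{eq:L} is \eqref{eq:smith}.
\end{proof}

Since $\kappa_i\le L_i$, the bound \eqref{eq:intro} follows from \eqref{eq:count} and \eqref{eq:event}. We have not optimized the constant. Some growth in $d$ is unavoidable, because $B$ approaches the orthogonal Rayleigh quotient as $d\to\infty$. For an arbitrary trial subspace, such as a block Krylov or Davidson subspace, the choice $d=2(m+r)$ gives $\Gamma=O(\kappa_V(A)\,m^2)$.

\begin{remark}
Only the wanted part of the spectrum has to be well-conditioned. Suppose that $1\le|Z|\le2m$ and that $\norm{(A-zI)^{-1}}\le K/\dist(z,Z)$ for all $z\notin Z$ in a region $D$. Then $\dist(z,Z)\le K\sigma(z)$ on $D$. By Theorem~\ref{th:any}, the bound \eqref{eq:count} holds for the Ritz values in $D$, with $K$ in place of $\kappa_V(A)$, even if $A$ is defective elsewhere.
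\end{remark}

\subsection{Sharpness of the exponent}
For a Krylov subspace and $d=2m$, the bound is attained by symmetric matrices whose spectrum is spread over many scales.

\begin{theorem}\label{th:sharp}
Let $m\ge2$ and $h>0$. Let $A$ be the direct sum of the symmetric tridiagonal matrix of order $m+1$ with zero diagonal and off-diagonal entries $\beta_j=h^{m-j}$, $1\le j\le m$, and of any symmetric matrix. Let $\K=\K_m(A,e_1)$ and let $\Om$ be a Gaussian sketch. There is an absolute constant $c>0$ such that, for all $t>0$,
\[
\liminf_{h\to0}\ \Prob\Big(\Ev\cap\Big\{\max_i\kappa_i>t\Big\}\Big)\ge c\,\Prob(\Ev)\min\Big(1,\frac{m^{3/2}}{\chi t}\Big).
\]
\end{theorem}
\begin{proof}
Take $Q=(e_1\ \cdots\ e_m)$, $\Om Q=SW$ and $f=(\Om Q)^\dagger\Om e_{m+1}$. Then
\[
\hat B=W^{-1}BW=Q^TAQ+fe_m^T .
\]
Neither $f$ nor $\Ev$ depends on $h$. On $\Ev$, the eigenvalue condition numbers of $\hat B$ are at most $\chi$ times those of $B$. Almost surely, no entry of $f$ is zero, and we fix such an $f$.

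For $1\le j\le m$, we look for an eigenpair $(\theta,y)$ of $\hat B$ of the form
\[
y_i=\xi_i\quad(i\le j),\qquad y_i=h^{i-j}\xi_i\quad(i>j),\qquad\theta=y_m=\beta_j\xi_m ,
\]
where subscripts now denote entries. The $i$th equation of $\hat By=\theta y$ is
\[
\beta_{i-1}y_{i-1}+\beta_iy_{i+1}+f_iy_m=\theta y_i,\qquad\text{with }y_0=y_{m+1}=0 .
\]
After division by $\beta_j$, these equations are polynomial in $(h,\xi)$. At $h=0$ they read
\[
\xi_m(f_i-\xi_i)=0\quad(i\le j),\qquad\xi_{i-1}+f_i\xi_m=0\quad(j<i\le m).
\]
They have a solution with $\xi_i=f_i$ for $i\le j$ and $\xi_m\ne0$, namely $\xi_m=-f_j/f_{j+1}$ if $j<m$ and $\xi_m=f_m$ if $j=m$. The Jacobian at this solution is nonsingular: the linearized equations determine first $\xi_1,\dots,\xi_j$, then $\xi_m$, and then the remaining entries. By the implicit function theorem, $\hat B$ has for small $h$ an eigenvalue of exact order $h^{m-j}$, whose eigenvector tends to
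\[
f^{(j)}=(f_1,\dots,f_j,0,\dots,0)^T .
\]
This accounts for all $m$ eigenvalues. The matrix $(f^{(1)}\ \cdots\ f^{(m)})$ is invertible, and the $j$th diagonal entry of its inverse is $1/f_j$. Consequently, on $\Ev$,
\begin{equation}\label{eq:limit}
\liminf_{h\to0}\max_i\kappa_i\ge\frac1\chi\max_j\frac{\norm{f^{(j)}}}{|f_j|}.
\end{equation}

Multiplying the first $m$ columns of $\Om$ on the right by an orthogonal matrix $O$ preserves the law of $\Om$ and the event $\Ev$, and replaces $f$ by $O^Tf$. Given $\Ev$, the direction of $f$ is therefore uniform, and we may replace $f$ in \eqref{eq:limit} by $g\sim\mathcal N(0,I_m)$. Let $k=\lceil m/2\rceil$. By the Paley-Zygmund inequality, $\norm{g^{(k)}}\ge\sqrt m/2$ with probability at least $1/12$. Independently, each of the $m-k\ge m/3$ remaining entries is smaller than $\sqrt m/(2\chi t)$ in modulus with probability at least $c_1\min(1,\sqrt m/(\chi t))$. At least one of them is so with probability at least $c_2\min(1,m^{3/2}/(\chi t))$, where $c_1,c_2>0$ are absolute constants. When both events occur, the right-hand side of \eqref{eq:limit} exceeds $t$. Fatou's lemma completes the proof.
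\end{proof}

For symmetric $A$, $d=2m$ and large $m$, the worst-case order of $\max_i\kappa_i$ is thus exactly $m^{3/2}$. That of $\kappa_V(B)$ lies between $m^{3/2}$ and $m^{3/2}\log m$.

\section{Schur reordering and subspace deflation}\label{sec:defl}
This section shows that the single number $L$ controls both reordering and deflation. The statements are deterministic. We assume only that $\Om$ has distortion at most $\chi$ and that $B$ has simple eigenvalues, so they can be combined with \eqref{eq:L}.

\subsection{Reordering the Schur form}
The direct method of Bai and Demmel \cite{BD93} swaps two diagonal blocks by solving a Sylvester equation, and the norm of the solution enters their error bound. This norm is bounded for all swaps at once, however close the Ritz values are.

\begin{proposition}
Let $T$ be any real or complex Schur form of $B$, and let $T_{11}$ and $T_{22}$ be two adjacent diagonal blocks of a block triangular partition of $T$, coupled by $T_{12}$. The solution of $T_{11}X-XT_{22}=T_{12}$ satisfies $\norm X\le L$.
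\end{proposition}
\begin{proof}
The spectral projector of $T$ for the eigenvalues of $T_{11}$ has norm at most $\sum_i\kappa_i\le L$. It is a polynomial in $T$. Its principal submatrix on the two blocks is therefore the corresponding spectral projector of $\left(\begin{smallmatrix}T_{11}&T_{12}\\0&T_{22}\end{smallmatrix}\right)$, which is $\left(\begin{smallmatrix}I&X\\0&0\end{smallmatrix}\right)$.
\end{proof}

\subsection{The Ritz residuals reveal the deflatable subspaces}
The deflation technique of \cite[Section 4]{DG25} locks leading Schur vectors when their entries in $b$ are small, possibly after trying several orderings. We compare it with the best deflation that any method could perform in $\K$. For $1\le q\le m$, let
\[
\delta_q=\min\big\{\norm{AX-XM}:\ X\in\C^{n\times q},\ X^*X=I,\ \Sp X\subset\K,\ M\in\C^{q\times q}\big\}.
\]
This is the smallest norm of a perturbation $E$ for which $A+E$ has an invariant subspace of dimension $q$ inside $\K$. Kressner \cite{Kre07} related the case $q=1$ to the distance to uncontrollability, and used it to deflate earlier than the standard test. In the last two cases of Example~\ref{ex:three}, the Ritz residuals are far above $\delta_1$ and far below $\delta_2$, respectively. Neither can happen when $L$ is moderate.

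\begin{theorem}[Near-optimality of the deflation]\label{th:deflation}
Number the Ritz pairs so that $\rho_1\le\dots\le\rho_m$. Let $\eta>0$ and $I_\eta=\{i:\rho_i\le\eta\}$.
\begin{enumerate}
\item For every $I\subset I_\eta$, there is a matrix $E$ with $\norm E\le\chi L\eta$ such that $(A+E)Uy_i=\theta_iUy_i$ for all $i\in I$. It is real if $\{\theta_i\}_{i\in I}$ is closed under conjugation. If $(U\ u)$ is sketch-orthonormal in \eqref{eq:KD} and $Y_I$ is an orthonormal basis of $\Sp\{y_i\}_{i\in I}$, then also $\norm{b^TY_I}\le\chi L\eta$.
\item Let $X$ have orthonormal columns in $\K$, and let $\delta=\norm{AX-XM}$ for some $M$. Then every unit vector $x\in\Sp X$ satisfies
\[
\dist\big(x,\Sp\{Uy_i\}_{i\in I_\eta}\big)<\frac{2\chi L\delta}{\eta}.
\]
\item For every $q=1,\dots,m$,
\[
\frac{\delta_q}{\chi L}\le\rho_q\le2\chi L\,\delta_q .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For the first part, let $y\in\Sp\{y_i\}_{i\in I}$, so that $y=\sum_{i\in I}P_iy$. By \eqref{eq:U},
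\begin{equation}\label{eq:sound}
\norm{AUy-UBy}\le\sum_{i\in I}\rho_i\norm{UP_iy}\le\frac{\eta L}{\smin}\norm y\le\chi L\eta\,\norm{Uy}.
\end{equation}
Define $EUy=UBy-AUy$ for such $y$, and let $E$ vanish on the orthogonal complement of these vectors $Uy$. This matrix has the stated properties. In a sketch-orthonormal Krylov decomposition, $|b^Ty|=\norm{\Om(AUy-UBy)}$, which is at most $\chi L\eta\norm y$ by the middle bound in \eqref{eq:sound}.

For the second part, note that $\delta>0$ because $\K$ contains no eigenvector. We may assume that $2\chi L\delta\le\eta$ and that $J=\{i:\rho_i>\eta\}$ is nonempty, since otherwise there is nothing to prove. Write $X=UY$. The columns of $AX-XM$ lie in $\K^+$, so
\[
BY-YM=S^T\Om(AX-XM)\qquad\text{has norm at most }\smax\delta .
\]
For a unit vector $w$, we have $\sigma(z)\le\norm{(A-zI)Xw}\le\norm{(M-zI)w}+\delta$. If $i\in J$, then
\[
\sigma(\theta_i)=\frac{\kappa_i\rho_i}{L_i}>\frac\eta L\ge2\delta ,
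\]
and therefore $\norm{(\theta_iI-M)^{-1}}\le2/\sigma(\theta_i)$. The identity $P_iY(\theta_iI-M)=P_i(BY-YM)$ now gives
\[
\norm{P_iY}\le\frac{2\kappa_i\smax\delta}{\sigma(\theta_i)}=\frac{2L_i\smax\delta}{\rho_i}<\frac{2L_i\smax\delta}{\eta}.
\]
Summing over $J$ and using \eqref{eq:U}, we get $\norm{U\sum_{i\in J}P_iY}<2\chi L\delta/\eta$. The claim follows, because the columns of $X-U\sum_{i\in J}P_iY$ lie in $\Sp\{Uy_i\}_{i\in I_\eta}$.

The lower bound in the third part is the first part with $I=\{1,\dots,q\}$ and $\eta=\rho_q$. For the upper bound, let $(X,M)$ attain $\delta_q$ and take $\eta=2\chi L\delta_q$. By the second part, no nonzero vector of $\Sp X$ is orthogonal to $\Sp\{Uy_i\}_{i\in I_\eta}$. Hence $|I_\eta|\ge q$, that is, $\rho_q\le\eta$.
\end{proof}

The first part shows that a test on individual Ritz residuals certifies all the accepted pairs jointly. It also bounds the entries of $b$ that are tested for locking. Taking $\eta=\rho_q$ and $I=I_\eta$, one reordering produces at least $q$ real Schur vectors whose entries in $b$ have norm at most $2\chi^2L^2\delta_q$. Up to this factor, no other ordering and no other choice of vectors in $\K$ can do better.

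\begin{remark}
Let $X_0$ be an orthonormal basis of an invariant subspace of dimension $q$, with $AX_0=X_0M_0$, and let $\phi<\pi/2$ be its largest angle with $\K$. The orthogonal projection $X_1$ of $X_0$ onto $\K$ has smallest singular value $\cos\phi$, and $\norm{AX_1-X_1M_0}\le2\norm A\sin\phi$. Thus $\delta_q\le2\norm A\tan\phi$, and at least $q$ Ritz pairs have residual at most $4\chi L\norm A\tan\phi$. With \eqref{eq:L}, this is a convergence statement for clusters and multiple eigenvalues that needs no separation condition.
\end{remark}

\section{Restarting}\label{sec:restart}
Theorem~\ref{th:main} applies to the first cycle of rKS with a Gaussian sketch. It also applies to each later cycle if a new sketch is drawn before the expansion step, since the expanded subspace is determined by the retained one. In \cite{DG25}, however, a single sparse sketch is used throughout, and the subspace then depends on it. We prove nothing about that variant as it stands. We show instead that one additional random vector per cycle gives the same guarantees.

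The modification, given in Algorithm~\ref{alg:cycle}, uses the translation of Krylov decompositions from \cite{Ste02}. In control theory, it corresponds to the use of a random feedback to expose uncontrollable modes, discussed in \cite{Pai81}.

\begin{algorithm}[ht]
\caption{Contraction step of rKS with a random translation}\label{alg:cycle}
\begin{algorithmic}[1]
\Require $AU=UB_0+ub^T$ of order $m$, with $(S\ s)=\Om(U\ u)$ orthonormal, and $0<\gamma\le1$.
\State Draw $g\sim\mathcal N(0,I_m)$ and set $f=\gamma g/\sqrt m$ and $B=B_0+fb^T$.
\State Compute an ordered real Schur form of $B$. Let $BY=YT$ be its leading part, of order $k$.
\State Set $w=u-U(I-YY^T)f$ and $\beta=\norm{\Om w}$.
\Ensure The sketch-orthonormal Krylov decomposition of order $k$
\[
A(UY)=(UY)(T-Y^Tfb^TY)+(w/\beta)(\beta b^TY).
\]
\end{algorithmic}
\end{algorithm}

The output relation follows from $AU=UB+(u-Uf)b^T$ and $u-Uf=w-UYY^Tf$. The additional cost in dimension $n$ is $O(nm)$ operations per cycle, against $O(nmk)$ for forming $UY$.

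\begin{proposition}
Let $\Om$ be any matrix of distortion at most $\chi$ on $\Sp(U\ u)$, possibly dependent on $U$, and let $g$ be independent of both. The event $\mathcal G=\{\norm g\le2\sqrt m\}$ has probability at least $1-e^{-m/2}$. Theorems~\ref{th:any} and~\ref{th:main} hold for the matrix $B$ of Algorithm~\ref{alg:cycle}, with $r=1$, with $\mathcal G$ in place of $\Ev$, and with $2m/\gamma^2$ in place of $d$. In particular, $\Gamma=O(\chi\kappa_V(A)m^{3/2}/\gamma)$. On $\mathcal G$, the results of Section~\ref{sec:defl} hold with $9\chi$ in place of $\chi$.
\end{proposition}
\begin{proof}
The bound on $\Prob(\mathcal G)$ is the Gaussian concentration inequality for $\norm g$. We condition on $\Om$ and on the input decomposition, and apply Lemma~\ref{lem:gauss} with $H=B_0$, $G=g$ and $R=\gamma b^T/\sqrt m$. Its hypothesis holds because $\K$ contains no eigenvector of $A$.

Let $\tilde u=u-Uf$, so that $AU=UB+\tilde ub^T$. On $\mathcal G$ we have $\norm{\Om\tilde u}^2=1+\norm f^2\le5$. By \eqref{eq:U},
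\[
\kappa_i\rho_i=\kappa_i\frac{\norm{\tilde u}\,|b^Ty_i|}{\norm{Uy_i}}\le\sqrt5\,\chi\,\kappa_i|b^Ty_i|\le2\chi\sqrt{2m/\gamma^2}\,\norm{RP_i}.
\]
This replaces \eqref{eq:link}, and the rest of the two proofs is unchanged.

Finally, let $\Om'=(I+Sfs^T)\Om$. Then $\Om'U=S$ and $\Om'\tilde u=s$, so the translated decomposition is sketch-orthonormal for $\Om'$. On $\mathcal G$, the matrix $I+Sfs^T$ and its inverse $I-Sfs^T$ have norm at most $3$. Hence $\Om'$ has distortion at most $9\chi$.
\end{proof}

The proposition includes $\Om=I$, so the translation gives the same guarantees to the deterministic Krylov-Schur method. Once vectors have been locked, it applies to the active part of the decomposition, with the deflated operator in place of $A$.

\section{Conclusion}
We showed that a Gaussian sketch transfers the eigenvector conditioning of a matrix to its whole Rayleigh quotient, up to a factor that is polynomial in the dimensions of the subspace and of the sketch. For Krylov subspaces and $d=2m$, the worst-case factor for the Ritz values is of exact order $m^{3/2}$. The same estimate bounds every Sylvester solution met in reordering the Schur form, and it makes the deflation test optimal up to a polynomial factor for subspaces of every dimension. These guarantees come from the randomness of the sketch, and they fail for general embeddings of arbitrarily small distortion.

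Our results concern one cycle at a time and do not bound the number of restarts. It remains open whether a reused sketch satisfies them without the translation, and whether the logarithm in \eqref{eq:L} can be removed from the bound on $\kappa_V(B)$. A rounding error analysis is also left for future work.

\begin{thebibliography}{BKMS21}
\bibitem[BD93]{BD93} Z. Bai and J. W. Demmel. On swapping diagonal blocks in real Schur form. \emph{Linear Algebra Appl.}, 186, 1993.
\bibitem[BG22]{BG22} O. Balabanov and L. Grigori. Randomized Gram-Schmidt process with application to GMRES. \emph{SIAM J. Sci. Comput.}, 44, 2022.
\bibitem[BGKS20]{BGKS20} J. Banks, J. Garza Vargas, A. Kulkarni, and N. Srivastava. Overlaps, eigenvalue gaps, and pseudospectrum under real Ginibre and absolutely continuous perturbations. arXiv:2005.08930, 2020.
\bibitem[BKMS21]{BKMS21} J. Banks, A. Kulkarni, S. Mukherjee, and N. Srivastava. Gaussian regularization of the pseudospectrum and Davies' conjecture. \emph{Comm. Pure Appl. Math.}, 74, 2021.
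\bibitem[DG25]{DG25} J.-G. de Damas and L. Grigori. Randomized Krylov-Schur eigensolver with deflation. arXiv:2508.05400, 2025.
\bibitem[DS01]{DS01} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~I. North-Holland, 2001.
\bibitem[GKSS26]{GKSS26} L. Grigori, D. Kressner, N. Shao, and I. Simunec. Restoring similarity in randomized Krylov methods with applications to eigenvalue problems and matrix functions. arXiv:2601.10248, 2026.
\bibitem[GPS26]{GPS26} L. Grigori, T. Park, and I. Simunec. Randomized Jacobi-Davidson method. arXiv:2609.29651, 2026.
\bibitem[Hau69]{Hau69} M. L. J. Hautus. Controllability and observability conditions of linear autonomous systems. \emph{Indag. Math.}, 31, 1969.
\bibitem[Hay94]{Hay94} W. K. Hayman. \emph{Multivalent Functions}. Cambridge University Press, second edition, 1994.
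\bibitem[JS01]{JS01} Z. Jia and G. W. Stewart. An analysis of the Rayleigh-Ritz method for approximating eigenspaces. \emph{Math. Comp.}, 70, 2001.
\bibitem[JSS20]{JSS20} V. Jain, A. Sah, and M. Sawhney. On the real Davies' conjecture. arXiv:2005.08908, 2020.
\bibitem[Kre07]{Kre07} D. Kressner. Deflation in Krylov subspace methods and distance to uncontrollability. \emph{Ann. Univ. Ferrara}, 53, 2007.
\bibitem[NT24]{NT24} Y. Nakatsukasa and J. A. Tropp. Fast and accurate randomized algorithms for linear systems and eigenvalue problems. \emph{SIAM J. Matrix Anal. Appl.}, 45, 2024.
\bibitem[Pai81]{Pai81} C. C. Paige. Properties of numerical algorithms related to computing controllability. \emph{IEEE Trans. Automat. Control}, 26, 1981.
\bibitem[Pis86]{Pis86} G. Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206. Springer, 1986.
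\bibitem[Sha26]{Sha26} N. Shao. Stabilizing the Rayleigh-Ritz procedure by randomization. arXiv:2604.01037, 2026.
\bibitem[Sma81]{Sma81} S. Smale. The fundamental theorem of algebra and complexity theory. \emph{Bull. Amer. Math. Soc.}, 4, 1981.
\bibitem[Smi67]{Smi67} R. A. Smith. The condition numbers of the matrix eigenvalue problem. \emph{Numer. Math.}, 10, 1967.
\bibitem[Ste02]{Ste02} G. W. Stewart. A Krylov-Schur algorithm for large eigenproblems. \emph{SIAM J. Matrix Anal. Appl.}, 23, 2002.
\bibitem[Won67]{Won67} W. M. Wonham. On pole assignment in multi-input controllable linear systems. \emph{IEEE Trans. Automat. Control}, 12, 1967.
\bibitem[ZT26]{ZT26} Y. Zhou and F. Tisseur. Ritz-value perturbations under Gaussian sketching. arXiv:2612.15589, 2026.
\end{thebibliography}

\end{document}
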